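\documentclass[12pt,letter,abstract=true,parskip=half]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype,enumitem}
\usepackage[T1]{fontenc}
\usepackage[mathscr]{eucal}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\setlist{noitemsep}

\newcommand{\cat}[1]{\mathscr{#1}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\FinSet}{\mathbf{FinSet}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\both}{\dashv\vdash}
\newcommand{\res}{{\upharpoonright}}
\DeclareMathOperator{\Inst}{Inst}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Prod}{Prod}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\dead}{dead}
\DeclareMathOperator{\Desc}{Desc}
\DeclareMathOperator{\Args}{Args}
\DeclareMathOperator{\Run}{Run}
\DeclareMathOperator{\Start}{Start}
\DeclareMathOperator{\Step}{Step}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
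\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Characterization of Finite Instance Data for Functional and
Distributive Relational Ologs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which categories arise as the finite instance data of a
\emph{functional olog} (a finite limit--colimit sketch) and of a
\emph{distributive relational olog} (a finite coherent theory). Although the two
formalisms differ on infinite data, the answer is the same for both. Up to
equivalence, they present exactly the computable categories that have split
idempotents and a computable faithful functor to finite sets. This is a finite
counterpart of Lair's theorem on sketchable categories, and it answers, for
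finite data, Patterson's question of how the two formalisms are related.
Relational ologs without unions present these categories after finite products
are freely adjoined. When unions and auxiliary types are allowed, the definable
constraints on finite data are exactly the recursively enumerable classes closed
under retracts, and every computable functor between categories of finite
instances is a data migration. Even without unions, it is $\Pi^0_3$-complete
whether pullback of finite data has a left adjoint, and likewise a right
adjoint.
\end{abstract}

\section{Introduction} \label{sec:intro}

A formalism for knowledge representation is judged in large part by what it can
express. In the categorical approach, an ontology is a finite presentation and
its meaning is a category. The objects are the databases, or \emph{instances},
that conform to the ontology, and the morphisms are the homomorphisms between
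them. The morphisms are an essential part of the meaning, since data migration
is defined through them. The expressive power of a categorical formalism is
therefore measured by the categories that it can present.

Two such formalisms concern us. The \emph{functional ologs} of Spivak and Kent
\cite{SK12} use functions, finite limits, and finite colimits. The
\emph{relational ologs} of Patterson \cite{Pat17} use relations, composition,
and intersection, and in their \emph{distributive} form they also use unions.
Patterson relates them to regular and coherent logic, but leaves open how they
compare with functional ologs \cite[\S 10]{Pat17}. There is an evident gap. A
colimit can say that a graph is connected, and by compactness no first-order
theory can do so, whatever auxiliary symbols it uses.

The compactness argument needs infinite instances, while databases are finite.
We show that on finite data the gap closes, and we identify the common
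expressive power. Call a category \emph{effective} if it is computable, its
idempotents split, and it has a computable faithful functor to finite sets. Our
main result (Theorem~\ref{thm:main}) is that, up to equivalence, the following
three collections coincide:
\begin{itemize}
\item the categories of finite instances of functional ologs;
\item the categories of finite instances of distributive relational ologs;
\item the effective categories.
\end{itemize}
Thus the obvious necessary conditions are sufficient. For example, finitely many
coherent axioms can present, on finite data, the ordered set of rational
numbers, or the opposite of the category of finite groups. The theorem extends
to functors: every computable functor between the finite instances of two
distributive relational ologs is realized by pullback from a common extension
(Corollary~\ref{cor:migration}).

It has been known since Trakhtenbrot \cite{Tra50} that finite models can record
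computations. The difficulty here lies in the morphisms. The usual record
involves a linear order on the data, and homomorphisms do not preserve it. We
need a record that is finite, is uniquely determined by the data, and is carried
along every homomorphism in exactly one way. Infinitely many databases may map
into one small database, so the record for the small one must receive
computations of unbounded length. The axioms must permit this collapse without
mistaking a collapsed computation for a successful one. Our solution is to give
each fragment of the data its own computation and its own clock, arranged so
that a homomorphism can only make the clock stop sooner.

\paragraph{How to read this paper} We assume basic category theory, first-order
logic, and computability theory. No knowledge of bicategories is needed, because
we present relational ologs in their logical syntax. The example in
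Section~\ref{sec:ancestor} shows the central idea in its simplest form. The two
longer constructions are in the Appendices.

\paragraph{Organization of paper} Section~\ref{sec:ologs} defines ologs and
their finite instances. Section~\ref{sec:recursion} develops a form of recursion
that respects homomorphisms and uses it to translate between the two formalisms.
Section~\ref{sec:expressivity} states the characterization theorems and treats
relational ologs without unions. Section~\ref{sec:migration} applies them to
data migration, and Section~\ref{sec:infinite} to infinite data. We close with
open problems in Section~\ref{sec:conclusion}.

\section{Ologs and their finite instance data} \label{sec:ologs}

A \emph{signature} consists of finitely many types, relation symbols, and map
symbols. A formula is \emph{coherent} if it is built from atomic formulas,
including equations, by $\top,\wedge,\exists,\bot,\vee$. It is \emph{regular} if
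it avoids $\bot$ and $\vee$. A sequent $\varphi\vdash\psi$ asserts that
$\varphi$ implies $\psi$ for all values of the variables in its context, which
we leave implicit.

\begin{definition}
A \emph{distributive relational olog} $\T$ is a signature together with finitely
many sequents between coherent formulas. It is a \emph{plain} relational olog if
all these formulas are regular. An \emph{instance} of $\T$ is a model in sets,
with empty sets allowed. A \emph{homomorphism} of instances is a family of
functions, one for each type, that commutes with the maps and preserves the
relations.
\end{definition}

\begin{remark}
In \cite{Pat17}, these ologs are finitely presented bicategories, and the
theories above are their logical presentations \cite[\S 8, \S 9.3]{Pat17}. The
algebraic definition in \cite[\S 9.2]{Pat17} also imposes the Frobenius
equations on the disjoint union. They fail in $\Rel$, where they would equate a
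triangular $2\times2$ matrix of identity relations with a full one, so we follow
the logical formulation. For an algebraic treatment of the two monoidal
structures of $\Rel$, see \cite{BDS23}.
\end{remark}

\begin{definition}
A \emph{functional olog} is a finite directed graph together with finitely many
equations between paths, finitely many finite cones, and finitely many finite
cocones. An \emph{instance} assigns sets to the nodes and functions to the
arrows so that the equations hold, the cones are limits, and the cocones are
colimits. A \emph{homomorphism} is a natural transformation.
\end{definition}

For either kind of olog, the \emph{size} of an instance is the total number of
elements of its types or nodes. We write $\Inst(\T)$ for the category of
\emph{finite} instances. In computations, their underlying sets are taken to be
of the form $\{1,\dots,n\}$.

Homomorphisms preserve coherent formulas. Consequently a retract of an instance
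of a distributive relational olog is again an instance: one transports the
premise of an axiom along the section and its conclusion back along the
retraction. An idempotent in $\Inst(\T)$ therefore splits through its
substructure of fixed points.

An \emph{extension} $\T\subseteq\T'$ adds finitely many types, symbols, and
axioms. Forgetting the additions gives the \emph{pullback} functor
$\Delta:\Inst(\T')\to\Inst(\T)$.

\begin{definition}
An extension $\T\subseteq\T'$ \emph{defines} a class $\cat K$ of finite
instances of $\T$ if $\Delta$ is full and faithful and its essential image is
$\cat K$.
\end{definition}

In other words, precisely the members of $\cat K$ admit finite auxiliary data,
and every homomorphism between members extends uniquely to that data. In
particular, the auxiliary data is unique up to unique isomorphism.

One harmless kind of extension will be used repeatedly. Given coherent formulas
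$\varphi_1(\bar x_1),\dots,\varphi_r(\bar x_r)$, adjoin a type $Y$ and relations
$\iota_j(\bar x_j,y)$. Coherent axioms can say that $\iota_j$ is the graph of an
injection from the tuples satisfying $\varphi_j$ into $Y$, and that the images
are disjoint and cover $Y$. We call $Y$ the \emph{sum} of the formulas. This
extension defines the class of all finite instances. Subtypes, finite products,
and fixed finite sets are special cases.

\section{Recursion that respects homomorphisms} \label{sec:recursion}

We want to build auxiliary data one step at a time and to stop after finitely
many steps. A homomorphism may force an earlier stop, and the later steps must
then be sent somewhere. We provide an absorbing element to receive them.

\subsection{Pruned trees}

\begin{definition}
A \emph{pruned tree} with \emph{base} type $B$ and \emph{alphabet} type $Y$
consists of a type $W$, a binary relation $\prec$ on $W$, and maps
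\[
\pi:W\to B,\qquad o,\infty:B\to W,\qquad (-\cdot-):W\times Y\to W.
\]
Writing $\dead(w)$ for the equation $w=\infty(\pi w)$, we impose the axioms
\begin{enumerate}[label=(T\arabic*)]
\item $\vdash\pi(ob)=\pi(\infty b)=b$, \quad $\vdash\pi(w\cdot y)=\pi w$, \quad
  $\vdash\infty b\cdot y=\infty b$;
\item $\vdash\dead(w)\vee w=o(\pi w)\vee\exists v,y.\ w=v\cdot y$;
\item $v\cdot y=ob\vdash\dead(ob)$;
\item $v\cdot y=v'\cdot y'\vdash\dead(v\cdot y)\vee(v=v'\wedge y=y')$;
\item $\vdash v\prec\infty b$, \quad $v\prec ob\vdash\dead(ob)$, \quad and \\
  $v\prec w\cdot y\both\dead(w\cdot y)\vee v=w\vee v\prec w$;
\item $w\prec w\vdash\dead(w)$.
\end{enumerate}
\end{definition}

An element that is not dead is \emph{live}. For a word $\omega\in Y^*$, let
$ob\cdot\omega$ be the result of appending its letters to the root $ob$. An
instance of the axioms is \emph{standard} if every live element has this form.

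\begin{lemma} \label{lem:tree}
Pruned trees have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every finite instance is standard.
\item Over given sets $B$ and $Y$, standard instances correspond, up to unique
isomorphism, to families $(D_b)_{b\in B}$ of possibly empty, prefix-closed
subsets of $Y^*$. The fiber over $b$ is $D_b\sqcup\{\infty b\}$, and a word
outside $D_b$ evaluates to $\infty b$. We have $v\prec w$ exactly when $w$ is
dead or $v$ is a proper prefix of $w$ in the same fiber.
\item Functions $f:B\to B'$ and $g:Y\to Y'$ extend to a homomorphism of standard
instances if and only if
\begin{equation} \label{eq:prune}
g(\omega)\in D'_{fb}\quad\Longrightarrow\quad\omega\in D_b
\end{equation}
for all $b$ and $\omega$, where $g$ acts letter by letter. The extension is
unique.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $w_0$ is live and not of the form $ob\cdot\omega$. By (T2),
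$w_0=w_1\cdot y$. By (T1), $w_1$ is live, and it too is not of that form.
Continuing gives live elements $w_0,w_1,\dots$ with $w_j\prec w_i$ for $i<j$, by
(T5). They are distinct by (T6), so the instance is infinite.

(ii) Let $D_b$ be the set of words $\omega$ for which $ob\cdot\omega$ is live.
It is prefix-closed by (T1). If two words have the same live value, cancel their
last letters by (T4) until one word is empty. By (T3), so is the other. Hence
$D_b$ is in bijection with the live elements over $b$. The description of
$\prec$ follows from (T5) by induction on length. Conversely, the structure
described satisfies (T1)--(T6).

(iii) An extension must send $ob\cdot\omega$ to $o(fb)\cdot g(\omega)$ and
$\infty b$ to $\infty(fb)$. These prescriptions are consistent exactly when
\eqref{eq:prune} holds, and then they commute with all the maps. Suppose that
$v\prec w$. If the image of $w$ is dead, there is nothing to check. Otherwise
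$w$ is live and $v$ is a proper prefix of it, and the same is true of their
images.
\end{proof}

\subsection{Example: Ancestors} \label{sec:ancestor}

Patterson points out that a relational olog cannot require ``ancestor of'' to be
\emph{generated} by ``parent of'' \cite[\S 5.1]{Pat17}. On finite data, unions
and auxiliary types make this possible. Each alleged pair of ancestor and
descendant receives a clock, which runs until a line of descent is found. A
false allegation would make its clock infinite.

\begin{proposition} \label{prop:closure}
Let $E(x,y)$ be a coherent formula on a type $X$ of a distributive relational
olog. There is an extension that defines the class of all finite instances and
in whose finite instances a symbol $E^*$ denotes the reflexive-transitive
closure of $E$. The auxiliary data has size $O(|X|^3)$.
\end{proposition}

\begin{proof}
Adjoin $E^*$ with the axioms $\vdash E^*(x,x)$ and $E^*(x,y)\wedge E(y,z)\vdash
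E^*(x,z)$, so that it contains the closure. Let $B$ be the type of pairs in
$E^*$, with projections $s,t:B\to X$. Adjoin a pruned tree with base $B$ and a
one-letter alphabet, writing $u+1$ for the result of appending the letter.
Finally, adjoin a relation $N$ and the axioms
\begin{align*}
\dead(ob)&\vdash\bot,\\
N(ob,x)&\both x=sb,\\
N(u+1,x)&\both\dead(u+1)\vee\exists x'.\,(N(u,x')\wedge E(x',x)),\\
\dead(u+1)&\both N(u,t\pi u).
\end{align*}
Consider a finite instance. If $u$ is dead, then $u=u+1$, and $N(u,x)$ holds for
all $x$. If $u$ is the live word of length $i$ over $b$, then by induction
$N(u,x)$ says that there is an $E$-walk of length $i$ from $sb$ to $x$. The last
axiom keeps the clock running until there is such a walk to $tb$. Since the
fiber is finite, there is one. Thus $E^*$ is the closure, and $D_b$ consists of
the words of length at most the distance $d(b)$ from $sb$ to $tb$. Conversely,
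this data satisfies the axioms and has the stated size.

A homomorphism $f$ of the original instances preserves walks. It therefore
preserves $E^*$ and satisfies $d(fb)\le d(b)$, which is \eqref{eq:prune}. Its
unique extension preserves $N(u,x)$: either the image of $u$ is dead, or it has
the same length as $u$ and we take the image of the walk.
\end{proof}

\subsection{Translating between the formalisms}

\begin{theorem} \label{thm:translation}
From a functional olog one can compute a distributive relational olog with an
equivalent category of finite instances, in which an instance of size $n$
becomes one of size $O(n^3)$. From a distributive relational olog one can
compute a functional olog with an equivalent category of all instances. This
equivalence preserves and reflects finiteness and increases size polynomially.
\end{theorem}

\begin{proof}
Turn nodes into types and arrows into maps. Path equations are regular axioms.
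So are the assertions that a cone commutes and that each compatible family comes
from a unique element of its apex. For a cocone with vertex $Q$, let $S$ be the
sum of the types in its diagram and $q:S\to Q$ the induced map. Let $E(s,s')$
say that an arrow of the diagram sends one of $s,s'$ to the other. Adjoin $E^*$
by Proposition~\ref{prop:closure}. The cocone is a colimit exactly when $q$ is
surjective and $q(s)=q(s')\both E^*(s,s')$.

The other direction is standard \cite{MP89,Joh02}. Introduce nodes for the types
and for the products of types that occur, and arrows for the terms. For each
relation symbol and each subformula of an axiom, introduce a node with a monic
arrow into its context. Atomic formulas and conjunctions are given by finite
limits. Existential quantifications and finite disjunctions are given by images
of arrows out of finite coproducts. An image is specified as an epic arrow
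followed by a monic one, and these properties are specified by pushout and
pullback squares. Each axiom becomes an arrow over its context. The added nodes
are determined up to unique isomorphism and have polynomial size, and
homomorphisms extend uniquely to them.
\end{proof}

\section{Expressivity on finite data} \label{sec:expressivity}

We now determine how far this common expressive power reaches. We begin with
constraints on a given kind of data and then pass to abstract categories.

\subsection{Constraints}

\begin{theorem} \label{thm:constraints}
Let $\T$ be a distributive relational olog and $\cat K$ an isomorphism-closed
class of its finite instances. Some extension of $\T$ defines $\cat K$ if and
only if $\cat K$ is recursively enumerable and closed under retracts. The
extension can be computed from $\T$ and a program enumerating $\cat K$.
\end{theorem}

The theorem applies, for instance, to connected graphs, to planar graphs, and to
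3-colorable graphs. In the last case a coloring would not serve as auxiliary
data, since colorings are neither unique nor transported by homomorphisms.

The proof is in Appendix~\ref{app:constraints}. Membership in $\cat K$ need not
be preserved by homomorphisms, so a single clock cannot wait for it. Instead we
use the fact that a finite instance $G$ belongs to $\cat K$ exactly when every
finite fragment $A\to G$ factors through a member of $\cat K$. A factorization
of a given fragment \emph{is} preserved by homomorphisms, so each fragment can
have a clock that waits for one.

\subsection{Effective categories}

\begin{definition}
A category is \emph{computable} if its objects and morphisms are coded by
natural numbers, the set of objects is decidable, each hom-set is a finite list
computable from the two objects, and composition is computable. It is
\emph{effective} if, in addition, its idempotents split and it has a computable
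faithful functor $U$ to $\FinSet$.
\end{definition}

Nothing further is asked of $U$. Infinitely many nonisomorphic objects may have
underlying sets of the same size, and the morphisms need not be the functions
preserving any finite list of relations.

\begin{theorem} \label{thm:main}
The following conditions on a category $\cat C$ are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cat C$ is equivalent to the category of finite instances of a functional
olog.
\item $\cat C$ is equivalent to the category of finite instances of a
distributive relational olog.
\item $\cat C$ is equivalent to an effective category.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:translation} gives the equivalence of (a) and (b). That (b)
implies (c) is immediate: finite instances and homomorphisms can be recognized
algorithmically, idempotents split, and the disjoint union of the types is a
faithful functor. The remaining implication is proved in
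Appendix~\ref{app:categories}.

Every partial order with a decidable carrier and order relation is effective,
with $U$ constant. So the theorem applies to $(\mathbb Q,\le)$. It also shows
that dualities like the one between finite sets and finite Boolean algebras
always exist.

\begin{corollary}
For every distributive relational olog $\T$ there is a distributive relational
olog $\T'$ with $\Inst(\T')\simeq\Inst(\T)^{\mathrm{op}}$.
\end{corollary}

\begin{proof}
The opposite of an effective category is effective, by composing $U$ with the
contravariant power set functor.
\end{proof}

\begin{remark}
The faithful functor cannot be omitted, by an example of the kind introduced by
Isbell \cite{Isb64}. Take objects $x,y,a_n,b_n$ and arrows $f_n:a_n\to x$,
$g_n:a_n\to y$, $h_n:x\to b_n$, $k_n:y\to b_n$, subject only to $h_n\circ
f_n=k_n\circ g_n$. This category is computable and has only identity
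idempotents. For any functor $U$ to $\FinSet$, two distinct indices $n,m$ give
spans with the same image in $Ux\times Uy$. Then $U$ identifies the distinct
morphisms $h_n\circ f_m$ and $k_n\circ g_m$.
\end{remark}

\subsection{Relational ologs without unions}

Instances of a plain relational olog are closed under products, formed type by
type. Even among categories with finite products, Theorem~\ref{thm:main} fails
for plain ologs. If $\Inst(\T)$ is a preorder and $\T$ is plain, then the two
projections $M\times M\to M$ agree, so each type of $M$ has at most one element.
There are finitely many such instances up to isomorphism. This excludes
$(\N,\ge)$.

The obstruction disappears if products are adjoined freely. The category
$\Prod(\cat C)$ has as objects the finite families $(c_i)_{i\in I}$ of objects
of $\cat C$. A morphism $(c_i)_{i\in I}\to(d_j)_{j\in J}$ is a function
$u:J\to I$ together with morphisms $c_{u(j)}\to d_j$.

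\begin{theorem} \label{thm:plain}
A category $\cat C$ is equivalent to an effective category if and only if
$\Prod(\cat C)$ is equivalent to the category of finite instances of a plain
relational olog.
\end{theorem}

\begin{proof}
For the forward direction, Theorem~\ref{thm:main} reduces us to constructing,
from a distributive relational olog $\T$, a plain olog $\T^\flat$ with
$\Inst(\T^\flat)\simeq\Prod(\Inst(\T))$. Replace maps by their graphs, and
rewrite the axioms in the form $\varphi\vdash\psi_1\vee\dots\vee\psi_m$ with
$\varphi,\psi_j$ regular.

The olog $\T^\flat$ has a type $\Omega$ satisfying the equations of a Boolean
algebra, with operations $\cap,\cup$. For each type $X$ it has a type $X^\flat$,
with an \emph{extent} map $e:X^\flat\to\Omega$ and a restriction map satisfying
\[
e(x\res b)=e(x)\cap b,\qquad x\res e(x)=x,\qquad
(x\res b)\res b'=x\res(b\cap b').
\]
We require a unique element of extent $0$. For $x,y$ of disjoint extents, we
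require a unique element of extent $e(x)\cup e(y)$ restricting to both. For each
relation $R$ there is a relation $R^\flat(b,\bar x)$, which implies that the
entries of $\bar x$ have extent $b$. It holds at extent $0$, and for $\bar x$ of
extent $b\cup b'$ it satisfies
\[
R^\flat(b\cup b',\bar x)\both
R^\flat(b,\bar x\res b)\wedge R^\flat(b',\bar x\res b').
\]
All these axioms are regular. In a finite instance, $\Omega=2^I$, and the
elements of extent $\{i\}$ form a structure $M_i$. The elements of extent $b$
are the families of elements of the $M_i$, for $i\in b$, and $R^\flat$ holds
exactly when $R$ holds in each coordinate.

For regular $\varphi$, obtain $\varphi^\flat(b,\bar x)$ by replacing each $R$ by
$R^\flat(b,-)$ and requiring all free and bound variables to have extent $b$.
This formula also holds coordinatewise. Hence the regular axiom
\[
\varphi^\flat(b,\bar x)\vdash\exists b_1,\dots,b_m.\,
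\Big(b=\bigcup_j b_j\ \wedge\ \bigwedge_j\psi_j^\flat(b_j,\bar x\res b_j)\Big)
\]
says that every $M_i$ satisfies the original axiom. We add these axioms to
$\T^\flat$. A homomorphism acts on $\Omega$ as $u^{-1}:2^I\to2^J$ for a unique
$u:J\to I$. It is determined by its action on elements of singleton extent,
which is an arbitrary family of homomorphisms $M_{u(j)}\to M'_j$. This gives the
equivalence.

Conversely, suppose $\Prod(\cat C)\simeq\Inst(\T)$ with $\T$ plain. If $M$
corresponds to a family indexed by $I$, then
$|\Hom(M\times M,M)|=2^{|I|}\,|\Hom(M,M)|$. The instances with $|I|=1$ therefore
form a decidable full subcategory equivalent to $\cat C$. A retract of a
one-member family is a one-member family, so this subcategory is effective.
\end{proof}

The equivalence $\Prod(\Inst(\T))\to\Inst(\T^\flat)$ is computable. The passage
from $\T$ to $\T^\flat$ preserves extensions and turns a pullback functor
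$\Delta$ into $\Prod(\Delta)$.

\paragraph{Bibliographic remarks} Lair's theorem identifies the categories of
all models of small sketches with the accessible categories \cite{Lai81,MP89}.
Ad\'amek, Johnstone, Makowsky, and Rosick\'y study sketches with arbitrarily
many finite cones and cocones \cite{AJMR97}. We know of no earlier
characterization in which both the sketch and its models are finite.

Recording computations in auxiliary relations goes back to Trakhtenbrot
\cite{Tra50} and Fagin \cite{Fag74}. Kolaitis shows that fixed-point queries
have implicit definitions on finite structures \cite{Kol90}. This is the closest
precedent for Proposition~\ref{prop:closure}, but its auxiliary relations need
not be preserved by homomorphisms. Rudolph and Thomazo capture the recursively
enumerable, homomorphism-closed queries by existential rules \cite{RT15}, and
Bourgaux et al.\ capture the decidable ones by terminating rules \cite{BCKRT21}.
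We borrow from them the idea of running a machine on every listing of the data.
Their results concern what the rules entail and do not control the category of
finite models. The construction of $\T^\flat$ is the classical Boolean product
technique \cite{McK75,BW79}.

\section{Data migration} \label{sec:migration}

Functorial data migration moves instances by pullback functors and their
adjoints, the left and right \emph{pushforwards} \cite{Spi12}. For schemas
without limits or colimits, the resulting operations are closely related to
conjunctive queries with unions and key generation \cite{SW15}. For distributive
relational ologs on finite data, they include every computable functor. This
follows from a relative form of the main theorem, proved in
Appendix~\ref{app:categories}.

\begin{theorem} \label{thm:relative}
Let $\T$ be a distributive relational olog, $\cat C$ an effective category, and
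$\Phi:\cat C\to\Inst(\T)$ a computable functor. There are an extension
$\T\subseteq\T'$ and a computable equivalence $E:\cat C\to\Inst(\T')$ with
$\Delta\circ E\cong\Phi$. The extension can be computed from $\T$ and programs
for $\cat C$, $U$, and $\Phi$.
\end{theorem}

\begin{corollary} \label{cor:migration}
Let $\T_1,\T_2$ be distributive relational ologs with disjoint signatures. A
functor $\Phi:\Inst(\T_1)\to\Inst(\T_2)$ is isomorphic to a computable functor
if and only if there is a common extension of $\T_1$ and $\T_2$ whose pullback
$\Delta_1$ to $\T_1$ is an equivalence and whose pullback $\Delta_2$ to $\T_2$
satisfies $\Delta_2\cong\Phi\circ\Delta_1$.
\end{corollary}

\begin{proof}
For computable $\Phi$, apply Theorem~\ref{thm:relative} to
$(1,\Phi):\Inst(\T_1)\to\Inst(\T_1\sqcup\T_2)$. Conversely, if $\Delta_1$ is an
equivalence, it has a computable inverse. On objects, search for an expansion.
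On morphisms, search for the unique extension.
\end{proof}

Since an inverse of $\Delta_1$ is adjoint to it on both sides, every computable
$\Phi$ is a pushforward followed by a pullback. This is a functorial analogue of
the completeness of a query language in the sense of Chandra and Harel
\cite{CH80}.

Patterson asks whether relational ologs admit pushforwards
\cite[\S 6.1]{Pat17}. For adjoints on finite data, the question of existence is
as hard as its definition allows.

\begin{theorem}
There is a plain relational olog $\T_0$ such that the set of plain extensions
$\T\supseteq\T_0$ for which $\Delta:\Inst(\T)\to\Inst(\T_0)$ has a left adjoint
is $\Pi^0_3$-complete. For some plain extension a left adjoint exists but no
left adjoint is computable. Both statements also hold for right adjoints.
\end{theorem}

\begin{proof}
A left adjoint exists if and only if for every $G$ there are $M$ and
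$G\to\Delta M$ such that, for every $M'$, the induced function
$\Hom(M,M')\to\Hom(G,\Delta M')$ is bijective. This condition is $\Pi^0_3$, as
is its dual.

Present the discrete category $\N$ by a distributive relational olog
$\mathbb S_0$, with a computable equivalence, and put $\T_0=\mathbb S_0^\flat$.
Let $P$ be a $\Pi^0_3$ set. Finiteness of a recursively enumerable set is
$\Sigma^0_2$-complete \cite{Soa87}. Taking the stages at which new elements
appear, together with $0$, we obtain uniformly decidable nonempty sets
$N_{e,a}\subseteq\N$ such that
\[
e\in P\qquad\text{iff}\qquad N_{e,a}\text{ is finite for every }a.
\]
Let $\cat C_e$ be the disjoint union over $a$ of the chains $N_{e,a}$, and let
$\Phi_e:\cat C_e\to\N$ be the projection. By Theorem~\ref{thm:relative} and the
construction in Theorem~\ref{thm:plain}, we can compute from $e$ a plain
extension of $\T_0$ whose pullback is equivalent to $\Prod(\Phi_e)$.

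If every chain is finite, then $a\mapsto\max N_{e,a}$ is right adjoint to
$\Phi_e$, and the adjunction passes to $\Prod$. Conversely, let a right adjoint
of $\Prod(\Phi_e)$ send $a$ to $(c_i)_{i\in I}$. Then
$\Hom(\Phi_ec,a)\cong\prod_i\Hom(c,c_i)$ for all $c\in\cat C_e$. Taking $c$ in
another chain shows that $I$ is nonempty. Taking $c$ in $N_{e,a}$ shows that
each $c_i$ is a greatest element of that chain, which is therefore finite.

For left adjoints, reverse the order of each chain. If every chain is finite,
their least elements give a left adjoint. Conversely, a left adjoint gives
$\Hom(a,\Phi_ec)\cong\coprod_i\Hom(c_i,c)$. Every element of the reversed chain
then lies above one of finitely many elements, so the chain is finite.

Finally, use the chains consisting of $0$ and the halting time of the $a$th
Turing machine, if it halts, counting halting times from $1$. They are finite,
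so the adjoint exists. From its value at $a$ we could identify the largest
number in the chain by searching for an isomorphism, and so decide the halting
problem.
\end{proof}

\begin{remark}
Foniok and Tardif \cite{FT15} and Dalmau, Krokhin, and Opr\v{s}al \cite{DKO24}
study a different question about similar functors. Their signatures have no
axioms and their adjoints are taken in the homomorphism preorder. The theorem
above does not address that setting.
\end{remark}

\section{Infinite instance data} \label{sec:infinite}

The relational ologs that we construct may have unintended infinite instances,
in which a clock never stops. A functional olog can exclude them. Write
$\Ind(\cat C)$ for the free completion of $\cat C$ under filtered colimits.

\begin{theorem} \label{thm:ind}
For every effective category $\cat C$ there is a functional olog whose category
of all instances is equivalent to $\Ind(\cat C)$, in such a way that the finite
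instances correspond to $\cat C$.
\end{theorem}

The proof is in Appendix~\ref{app:categories}. The theorem fails for
distributive relational ologs. The discrete category $\N$ is its own
$\Ind$-completion. However, a first-order theory in a finite signature with
infinitely many nonisomorphic models has an infinite model, and hence models of
arbitrarily large cardinality. On arbitrary data, functional ologs are therefore
strictly more expressive.

\section{Conclusion and outlook} \label{sec:conclusion}

On finite data, functional ologs and distributive relational ologs present the
same categories, and these are exactly the effective ones. The translations
between the two formalisms have polynomial overhead. A choice between them can
thus be made on grounds of convenience, provided that auxiliary types are
acceptable and only finite instances are intended.

Several questions remain. We have not characterized the categories of finite
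instances of plain relational ologs in general. Theorem~\ref{thm:plain} treats
only those whose products are free. We have also made no attempt to keep the
auxiliary data of Theorem~\ref{thm:constraints} small. It would be valuable to
know which constraints are definable with auxiliary data of polynomial size, as
transitive closure is.

Finally, our constructions rely on auxiliary \emph{types}. Rossman's theorem
says that a first-order property preserved by homomorphisms of finite structures
is definable on them by a coherent formula \cite{Ros08}. We do not know whether
the same holds for relations defined implicitly, in our sense, by an extension
that adds only relation symbols and axioms and defines the class of all finite
structures.

\begin{thebibliography}{BCKRT21}
\small

\bibitem[AJMR97]{AJMR97} J. Ad\'amek, P. T. Johnstone, J. A. Makowsky, and
J. Rosick\'y. Finitary sketches. \emph{Journal of Symbolic Logic} 62 (1997).

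\bibitem[AR94]{AR94} J. Ad\'amek and J. Rosick\'y. \emph{Locally Presentable and
Accessible Categories}. Cambridge University Press, 1994.

\bibitem[BCKRT21]{BCKRT21} C. Bourgaux, D. Carral, M. Kr\"otzsch, S. Rudolph,
and M. Thomazo. Capturing homomorphism-closed decidable queries with existential
rules. \emph{KR}, 2021. arXiv:2107.07811.

\bibitem[BDS23]{BDS23} F. Bonchi, A. Di Giorgio, and A. Santamaria.
Deconstructing the calculus of relations with tape diagrams. \emph{POPL}, 2023.

\bibitem[BW79]{BW79} S. Burris and H. Werner. Sheaf constructions and their
elementary properties. \emph{Transactions of the AMS} 248 (1979).

\bibitem[CH80]{CH80} A. K. Chandra and D. Harel. Computable queries for
relational data bases. \emph{Journal of Computer and System Sciences} 21 (1980).

\bibitem[DKO24]{DKO24} V. Dalmau, A. Krokhin, and J. Opr\v{s}al. Functors on
relational structures which admit both left and right adjoints. \emph{SIAM
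Journal on Discrete Mathematics} 38 (2024). arXiv:2302.13657.

\bibitem[Fag74]{Fag74} R. Fagin. Generalized first-order spectra and
polynomial-time recognizable sets. \emph{Complexity of Computation}, SIAM--AMS
Proceedings 7, 1974.

\bibitem[FT15]{FT15} J. Foniok and C. Tardif. Digraph functors which admit both
left and right adjoints. \emph{Discrete Mathematics} 338 (2015).
arXiv:1304.2204.

\bibitem[HN05]{HN05} J. Hubi\v{c}ka and J. Ne\v{s}et\v{r}il. Universal partial
order represented by means of oriented trees and other simple graphs.
\emph{European Journal of Combinatorics} 26 (2005).

\bibitem[Isb64]{Isb64} J. R. Isbell. Two set-theoretical theorems in categories.
\emph{Fundamenta Mathematicae} 53 (1964).

\bibitem[Joh02]{Joh02} P. T. Johnstone. \emph{Sketches of an Elephant}. Oxford
University Press, 2002.

\bibitem[Kol90]{Kol90} P. G. Kolaitis. Implicit definability on finite
structures and unambiguous computations. \emph{LICS}, 1990.

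\bibitem[Lai81]{Lai81} C. Lair. Cat\'egories modelables et cat\'egories
esquissables. \emph{Diagrammes} 6 (1981).

\bibitem[McK75]{McK75} R. McKenzie. On spectra, and the negative solution of the
decision problem for identities having a finite nontrivial model. \emph{Journal
of Symbolic Logic} 40 (1975).

\bibitem[MP89]{MP89} M. Makkai and R. Par\'e. \emph{Accessible Categories: The
Foundations of Categorical Model Theory}. AMS, 1989.

\bibitem[NO17]{NO17} J. Ne\v{s}et\v{r}il and P. Ossona de Mendez. Towards a
characterization of universal categories. \emph{Journal of Pure and Applied
Algebra} 221 (2017).

\bibitem[Pat17]{Pat17} E. Patterson. Knowledge representation in bicategories of
relations. 2017. arXiv:1706.00526.

\bibitem[PT80]{PT80} A. Pultr and V. Trnkov\'a. \emph{Combinatorial, Algebraic
and Topological Representations of Groups, Semigroups and Categories}.
North-Holland, 1980.

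\bibitem[Ros08]{Ros08} B. Rossman. Homomorphism preservation theorems.
\emph{Journal of the ACM} 55 (2008).

\bibitem[RT15]{RT15} S. Rudolph and M. Thomazo. Characterization of the
expressivity of existential rule queries. \emph{IJCAI}, 2015.

\bibitem[SK12]{SK12} D. I. Spivak and R. E. Kent. Ologs: a categorical framework
for knowledge representation. \emph{PLoS ONE} 7 (2012).

\bibitem[Soa87]{Soa87} R. I. Soare. \emph{Recursively Enumerable Sets and
Degrees}. Springer, 1987.

\bibitem[Spi12]{Spi12} D. I. Spivak. Functorial data migration.
\emph{Information and Computation} 217 (2012). arXiv:1009.1166.

\bibitem[SW15]{SW15} D. I. Spivak and R. Wisnesky. Relational foundations for
functorial data migration. \emph{DBPL}, 2015. arXiv:1212.5303.

\bibitem[Tra50]{Tra50} B. A. Trakhtenbrot. The impossibility of an algorithm for
the decision problem on finite classes. \emph{Doklady Akademii Nauk SSSR} 70
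(1950).

\end{thebibliography}

\appendix

\section{Recursively enumerable constraints} \label{app:constraints}

In this appendix we prove Theorem~\ref{thm:constraints}. Fix $\T$ and a
recursively enumerable class $\cat K$ of its finite instances. Let $\sigma$ be
the relational signature obtained by replacing the maps of $\T$ by their graphs.
Instances of $\T$ form a full subcategory of the $\sigma$-structures.

Adjoin to $\T$ the sum $Y$ of all the types and relations of $\sigma$. In an
instance $G$, a letter of $Y$ is either an \emph{element} of $G$ or a
\emph{fact}, meaning a relation symbol together with a tuple that satisfies it.

\begin{definition}
A \emph{description} in $G$ is a word $b$ over $Y$, without repeated letters, in
which every fact is preceded by all its arguments. The listed elements and facts
form a finite $\sigma$-structure $A_b$, with an inclusion homomorphism
$A_b\to G$.
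\end{definition}

We need a model of computation whose runs are preserved by homomorphisms. It may
confirm that a fact holds, but it can never observe that a fact fails.

\begin{definition}
A \emph{positive machine} has finitely many states, including an initial state
$q_0$ and an accepting state $q_1$, and a finite nonempty set $\Lambda$ of
control symbols. Its input is a word over $Y$. It has $m$ stacks, initially
empty, which hold words over the sum type $Z=Y\sqcup\Lambda$. It has finitely
many instructions, each of which passes from a specified state to another while
performing one of the following actions:
\begin{enumerate}
\item read the top letters $z_1,\dots,z_r$ of specified stacks, choose a letter
$z$ satisfying a specified coherent formula $\theta(z_1,\dots,z_r,z)$, and push
$z$ onto a specified stack;
\item pop a specified stack;
\item remove the last letter of the input and push it onto a specified stack;
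\item confirm that the input is empty.
\end{enumerate}
Here $\theta$ is a formula of $\T$ extended by $Y$ and $Z$. An action that
cannot be performed is unavailable. The machine \emph{accepts} if some run
reaches $q_1$.
\end{definition}

After $i$ steps, each stack has length at most $i$. A homomorphism of instances
acts on $Z$, fixes the control symbols, and preserves coherent formulas.
Applying it letter by letter therefore takes a run to a run with the same
sequence of states.

\begin{lemma} \label{lem:machine}
From a program enumerating $\cat K$ one can construct a positive machine with
the following property. For every instance $G$ of $\T$, finite or not, the
machine accepts a description $b$ in $G$ if and only if $A_b\to G$ factors
through a member of $\cat K$.
\end{lemma}

\begin{proof}
Use two stacks for each tape, and further stacks as registers. A positive
machine can then simulate a nondeterministic multitape Turing machine whose
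cells hold letters of $Z$. It can branch on the control symbol or the summand of
$Y$ in a cell, by having one instruction for each case. It can copy letters,
guess elements, and extract the arguments of a fact. It can also check an atomic
formula of $G$, including an equation, with the run getting stuck if the check
fails.

The machine first numbers the elements $x_1,\dots,x_n$ listed in $b$. For each
argument of each listed fact, it guesses an index $i$ and checks that the
argument equals $x_i$. Since $b$ is a description, exactly one guess succeeds.
The machine now has a copy of $A_b$ written in control symbols. Working only
with control symbols, it chooses a structure $H$ from the enumeration of
$\cat K$ and a homomorphism $g:A_b\to H$. Finally, it guesses an element $e_h$
of $G$, of the right type, for each $h\in H$. It checks that the $e_h$ satisfy
every fact of $H$ and that $e_{g(x_i)}=x_i$ for all $i$, and accepts. Successful
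choices are exactly the factorizations $A_b\to H\to G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constraints}]
Suppose that $\T'$ defines $\cat K$. Enumerating the finite instances of $\T'$
enumerates $\cat K$. If $G$ is a retract of $\Delta M$, the corresponding
idempotent lifts to $M$, because $\Delta$ is full and faithful. It splits
through some $M'$, and $G\cong\Delta M'$ by uniqueness of splittings. So
$\cat K$ is closed under retracts.

Conversely, suppose that $\cat K$ is recursively enumerable and closed under
retracts. Take the machine of Lemma~\ref{lem:machine} and adjoin $Y$ and $Z$ to
$\T$.

\emph{Step 1: Descriptions.} Adjoin a pruned tree $L$ with singleton base and
alphabet $Y$. Write $y\in l$ for $\exists v.\,(v\cdot y=l\vee v\cdot y\prec l)$.
In a standard instance, this says that $l$ is dead or that $y$ occurs in $l$.
Impose
\[
\dead(o)\vdash\bot,\qquad\dead(l\cdot y)\both y\in l.
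\]
By induction on length, the live elements of $L$ are exactly the words without
repetition. Let $\Args(y,l)$ be the coherent formula saying that $y$ is an
element, or that $y$ is a fact each of whose arguments $x$ satisfies $x\in l$.
Adjoin a relation $\Desc$ with the axioms $\vdash\Desc(o)$,
$\vdash\Desc(\infty)$, and
\[
\Desc(l\cdot y)\both\dead(l\cdot y)\vee(\Desc(l)\wedge\Args(y,l)).
\]
It holds exactly of the descriptions and the dead element. Let $B\subseteq L$ be
the corresponding subtype.

If the image of a word under a homomorphism has no repetition, then neither does
the word. So \eqref{eq:prune} holds, and homomorphisms extend uniquely to $L$.
The image of a description is a description or is dead, so they preserve $\Desc$
and extend uniquely to $B$. The extension built so far defines the class of all
finite instances.

\emph{Step 2: Computations.} Adjoin a pruned tree $W$ with base $B$ and alphabet
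$Z$. Its words will represent stacks, and their lengths will represent times. A
configuration consists of a state and a tuple $\gamma=(l,w_1,\dots,w_m)$, where
$l\in L$ is the remaining input and $w_j\in W$.

Let $\Start_q(b,\gamma)$ be $l=b\wedge\bigwedge_jw_j=ob$ if $q=q_0$, and $\bot$
otherwise. Let $\Step_{pq}(\gamma',\gamma)$ be the disjunction, over the
instructions from $p$ to $q$, of the following formulas for the four actions:
\begin{gather*}
\exists\bar v,\bar z,z.\,\Big(\bigwedge_{k=1}^r w'_{j_k}=v_k\cdot z_k
\wedge\theta(\bar z,z)\wedge w_j=w'_j\cdot z\Big),\qquad
\exists z.\ w'_j=w_j\cdot z,\\
\exists y.\,(l'=l\cdot y\wedge w_j=w'_j\cdot y),\qquad l'=o.
\end{gather*}
In each case we conjoin equations saying that the components not altered by the
action are unchanged. Suppose that the components of $\gamma'$ are live, and
that its stacks remain live when a letter is appended. Then, by
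Lemma~\ref{lem:tree}(ii), $\Step_{pq}(\gamma',\gamma)$ describes exactly one
move of the machine.

Adjoin a relation $\Run_q(u,\gamma)$ for each state $q$, where $u$ has type $W$,
with the axioms
\begin{align}
\dead(ob)&\both\dead(b),\label{ax:root}\\
\Run_q(ob,\gamma)&\both\dead(ob)\vee\Start_q(b,\gamma),\label{ax:start}\\
\Run_q(u\cdot z,\gamma)&\both\dead(u\cdot z)\vee\bigvee_p\exists\gamma'.\,
  \big(\Run_p(u,\gamma')\wedge\Step_{pq}(\gamma',\gamma)\big),\label{ax:step}\\
\dead(u\cdot z)&\both\exists\gamma.\,\Run_{q_1}(u,\gamma).\label{ax:stop}
\end{align}
In \eqref{ax:root}, $\dead(b)$ refers to $L$. This completes the olog $\T'$,
which is computable from the given data.

\emph{Step 3: Objects.} Consider an instance of $\T'$ over $G$ in which both
trees are standard. If $u\in W$ is dead, then $u=u\cdot z$ for any control
symbol $z$, so \eqref{ax:step} makes every $\Run_q(u,\gamma)$ true. Over the
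dead element of $B$, there are no live words, by \eqref{ax:root}.

Let $b$ be a description. Let $\tau(b)$ be the least length of an accepting run
on $b$, or infinity if there is none. We claim that, for every integer
$i\le\tau(b)$, all words of length $i$ over $b$ are live. We further claim that,
for such a word $u$, the relation $\Run_q(u,\gamma)$ holds exactly when the
machine can reach $(q,\gamma)$ in $i$ steps on input $b$, with the stacks taken
in the fiber over $b$.

For $i=0$, this is \eqref{ax:root} and \eqref{ax:start}. Suppose the claims hold
through $i<\tau(b)$. No accepting configuration is reached at time $i$, so all
words of length $i+1$ are live, by \eqref{ax:stop}. At time $i$, the stacks have
length at most $i$ and the remaining input is a prefix of $b$. The formulas
$\Step_{pq}$ therefore have their intended meaning, and \eqref{ax:step} proves
the claim for $i+1$.

If $\tau(b)$ is finite, then \eqref{ax:stop} makes all longer words dead. In
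every case,
\begin{equation} \label{eq:live}
D_b=\{\omega\in Z^*:|\omega|\le\tau(b)\}.
\end{equation}
Thus $G$ determines the whole instance. Conversely, the data just described
satisfies \eqref{ax:root}--\eqref{ax:stop}. At live elements this is the
definition of a run and of $\tau$. At dead elements, both sides of each axiom
are true. So every $G$ has exactly one expansion with standard trees, up to
isomorphism.

By Lemma~\ref{lem:tree}(i) and \eqref{eq:live}, a finite $G$ has a finite
expansion if and only if the machine accepts every description in $G$. If
$G\in\cat K$, it does, since each $A_b\to G$ factors through $G$ itself.
Conversely, let $b$ list all the elements of $G$ and then all its facts. Then
$A_b=G$, and acceptance makes $G$ a retract of a member of $\cat K$. Hence
$G\in\cat K$.

\emph{Step 4: Morphisms.} Let $f:G\to G'$ be a homomorphism between members of
$\cat K$, extended to $Z$, $L$, and $B$ as above. If $fb$ is dead, then
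$D'_{fb}$ is empty and \eqref{eq:prune} is vacuous. Otherwise, $b$ is a
description and $fb$ is its letterwise image. Runs on $b$ map to runs on $fb$,
so $\tau(fb)\le\tau(b)$. By \eqref{eq:live}, condition \eqref{eq:prune} holds
again. Hence $f$ extends uniquely to $W$.

It remains to check that $\Run_q(u,\gamma)$ is preserved. If $fu$ is dead, then
$\Run_q(fu,f\gamma)$ is true. Otherwise, $u$ is a live word of some length
$i\le\tau(fb)$ over a description $b$ whose image is live. The input component
of $\gamma$ is a prefix of $b$, and its stacks have length at most $i$. All
these words therefore have live, letterwise images. The image of a run reaching
$(q,\gamma)$ in $i$ steps is a run reaching $(q,f\gamma)$ in $i$ steps, as
required. So $\Delta$ is full and faithful, with essential image $\cat K$.
\end{proof}

\section{Effective categories as categories of instances} \label{app:categories}

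In this appendix we prove Theorems~\ref{thm:main}, \ref{thm:relative}, and
\ref{thm:ind}. We first embed an effective category fully in the finite
structures of a finite signature. This is a computable, finite form of the
Hedrl\'in--Ku\v{c}era embedding theorem \cite{PT80,NO17}. The use of power sets
comes from that theory, and a universal order on finite sets of words, like the
one below, appears in \cite{HN05}. We give a direct proof because we need the
embedding to be computable.

\begin{lemma} \label{lem:order}
Given a decidable preorder $\sqsubseteq$ on $\N$, one can compute clopen sets
$\kappa(i)\subseteq\{0,1\}^\N$ such that $i\sqsubseteq j$ if and only if
$\kappa(i)\subseteq\kappa(j)$.
\end{lemma}

\begin{proof}
Call a finite or infinite bit string $\beta$ \emph{consistent} if
$\beta_i\le\beta_j$ whenever $i\sqsubseteq j$ and both bits are defined. A
consistent string of length $n$ has a consistent extension by one bit. Otherwise
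there would be $i,j<n$ with $i\sqsubseteq n\sqsubseteq j$, $\beta_i=1$, and
$\beta_j=0$, contradicting transitivity.

Define $\rho(\alpha)$ by copying $\alpha$ one bit at a time, flipping a bit only
when that is needed to keep the output consistent. Put
$\kappa(i)=\{\alpha:\rho(\alpha)_i=1\}$. Membership depends computably on the
first $i+1$ bits. If $i\sqsubseteq j$, then $\kappa(i)\subseteq\kappa(j)$.
Otherwise, the characteristic function of $\{n:i\sqsubseteq n\}$ is fixed by
$\rho$ and lies in $\kappa(i)\setminus\kappa(j)$.
\end{proof}

To a clopen set $C$ we associate a finite deterministic partial automaton
$A(C)$. Start with the binary words that are prefixes of members of $C$.
Identify all those words whose every infinite extension lies in $C$. The
resulting classes are the states. There is a transition labeled $i$ from
$[\omega]$ to $[\omega i]$ whenever $\omega i$ is a prefix of a member of $C$.
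The class of the empty word is initial. If $C$ is empty, so is $A(C)$.

\begin{lemma} \label{lem:automata}
There is a function $A(C)\to A(C')$ preserving initial states and labeled
transitions if and only if $C\subseteq C'$. It is then unique.
\end{lemma}

\begin{proof}
The words that can be read from the initial state of $A(C)$ are the prefixes of
members of $C$. Such a function therefore makes them prefixes of members of
$C'$, and $C\subseteq C'$ because $C'$ is closed. If $C\subseteq C'$, then
$[\omega]\mapsto[\omega]$ is well defined and preserves the structure. It is
unique because every state of $A(C)$ is reachable and $A(C')$ is deterministic.
\end{proof}

\begin{proposition} \label{prop:embedding}
There is a signature $\sigma_0$ with the following property. For every
computable category $\cat C$ with a computable faithful functor
$U:\cat C\to\FinSet$, one can construct a computable, full, and faithful functor
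$J$ from $\cat C$ to finite $\sigma_0$-structures, such that a distinguished
type $X$ of $J$ is $U$.
\end{proposition}

\begin{proof}
Consider pairs $(c,\bar S)$, where $c$ is an object and $\bar S=(S_1,\dots,S_k)$
is a list of subsets of $Uc$. Declare $(c,\bar S)\sqsubseteq(d,\bar S')$ if the
lists have the same length and some morphism $h:c\to d$ satisfies
$(Uh)(S_i)=S'_i$ for all $i$. This is a decidable preorder. Code the pairs by
natural numbers, treating unused numbers as isolated points, and take $\kappa$
from Lemma~\ref{lem:order}. The structure $Jc$ has four types:
\begin{itemize}
\item $X=Uc$;
\item the power set $P$ of $X$, with the constant $\emptyset$, binary union, and
the singleton map $X\to P$;
\item the set $L$ of words over $P$ without repetition, together with a dead
element $\infty$, equipped with the constants $o,\infty$ and the map
$L\times P\to L$ of a pruned tree;
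\item the disjoint union $Q$ of automata $A(C_l)$, for $l\in L$, with its
projection to $L$, its set of initial states, and its two transition relations.
Here $C_l=\kappa(c,l)$ for live $l$, and $C_\infty=\{0,1\}^\N$.
\end{itemize}
This structure is finite and computable from $c$.

Let $f:Uc\to Ud$ be any function. It extends uniquely to $P$, as the direct
image. It then extends uniquely to $L$, as in Lemma~\ref{lem:tree}(iii). By
Lemma~\ref{lem:automata}, it has at most one extension to $Q$, and it has one
exactly when
\begin{equation} \label{eq:full}
(c,l)\sqsubseteq(d,fl)\qquad\text{for every }l\in L\text{ such that }fl
\text{ is live.}
\end{equation}
If $f=Uh$, then $h$ witnesses \eqref{eq:full}. This defines $J$ on morphisms.
Uniqueness makes $J$ a functor, and it is faithful because $U$ is.

Conversely, suppose that $f$ satisfies \eqref{eq:full}. Let $z_1,\dots,z_k$ be
its distinct values, and let $l=(f^{-1}(z_1),\dots,f^{-1}(z_k))$. Then
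$fl=(\{z_1\},\dots,\{z_k\})$ has no repetition. So some morphism $h:c\to d$
carries each fiber $f^{-1}(z_i)$ onto $\{z_i\}$, which means that $Uh=f$. This
includes the case where $Uc$ is empty and $k=0$. Hence $J$ is full.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:relative} and \ref{thm:main}]
Replace $Uc$ by its disjoint union with all the types of $\Phi c$. The new
functor is still computable and faithful. Take $J$ from
Proposition~\ref{prop:embedding}. Let $\T_1$ extend $\T$ by a disjoint copy of
$\sigma_0$ and by a map from each type of $\T$ into $X$, with no new axioms. The
structures $\Phi c$ and $Jc$, together with the inclusions into $X$, form an
instance $J_1c$ of $\T_1$. The inclusions are natural and injective, so a
homomorphism $J_1c\to J_1d$ is determined by its action on $X$. Therefore $J_1$
is a computable, full, and faithful functor.

Its essential image $\cat K$ is recursively enumerable. If $G$ is a retract of
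$J_1c$, then the corresponding idempotent comes from $\cat C$, where it splits
through some $d$. Hence $G\cong J_1d$, and $\cat K$ is closed under retracts. By
Theorem~\ref{thm:constraints}, an extension $\T'$ of $\T_1$ defines $\cat K$.
Let $Ec$ be the finite expansion of $J_1c$. Expansions and extensions of
homomorphisms can be found by search, so $E$ is a computable equivalence. Its
pullback to $\T$ is $\Phi$. Every step is uniform in the given programs. This
proves Theorem~\ref{thm:relative}.

Taking $\T$ to be the empty olog gives the implication from (c) to (b) in
Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Take $\T_1$, $\cat K\simeq\cat C$, and $\T'$ from the preceding proof, with $\T$
empty. We add conditions that hold in all finite instances of $\T'$ and that
force the intended behavior in infinite ones.

For each of the two pruned trees adjoined in Appendix~\ref{app:constraints},
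write $v\preceq w$ for $v=w\vee v\prec w$, and add the axioms
\[
\vdash o(\pi w)\preceq w,\qquad v\preceq w\wedge\dead(v)\vdash\dead(w).
\]
Make $N_w=\{v:v\preceq w\}$ into a graph by joining $v$ to $v\cdot y$ whenever
both belong to it, and by joining all pairs if $w$ is dead. Require every $N_w$
to be connected. These conditions hold in standard trees. Conversely, suppose
they hold and $w$ is live. Then $w$ is joined to the root by a path of live
elements. By (T3) and (T4), a live neighbor of a live element of the form
$ob\cdot\omega$ is again of that form. So the tree is standard.

Next, require each fiber of $W\to B$ to be connected by the edges from $u$ to
$u\cdot z$. Over a description $b$, equation \eqref{eq:live} shows that this
holds exactly when $\tau(b)$ is finite.

Each connectivity requirement says that a map between sets defined by coherent
formulas is the coequalizer of the two endpoint maps of a graph. We may
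therefore translate by Theorem~\ref{thm:translation}, adjoin nodes for these
sets, and impose the requirements as three cocones. The finite instances are
unchanged.

Steps 3 and 4 in Appendix~\ref{app:constraints} use finiteness only to obtain
standard trees, to obtain finite values of $\tau$, and to identify the essential
image. The instances of our functional olog thus form a category equivalent to
the full subcategory of instances $G$ of $\T_1$ in which every description is
accepted. Let $\sigma$ be the relational signature of $\T_1$. Any homomorphism
from a finite $\sigma$-structure to $G$ factors through some $A_b$. By
Lemma~\ref{lem:machine}, the condition on $G$ is therefore that every such
homomorphism factors through a member of $\cat K$.

Finite $\sigma$-structures are finitely presentable, and every
$\sigma$-structure is the filtered colimit of the finite ones mapping to it. If
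$G$ has the factorization property, then the members of $\cat K$ are cofinal in
this diagram, so $G$ is a filtered colimit of members of $\cat K$. Conversely,
such a colimit has the factorization property, and it satisfies $\T_1$ because
filtered colimits preserve coherent axioms. Finally, the filtered colimits of a
set of finitely presentable objects form the $\Ind$-completion of the full
subcategory on that set \cite{AR94}. The category of all instances is therefore
equivalent to $\Ind(\cat K)\simeq\Ind(\cat C)$.
\end{proof}

\end{document}
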